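\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}_2}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\gW}{\nabla_{\mathbb{W}}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\KL}{\operatorname{KL}}

\title{\textbf{Random Wasserstein Coordinate Descent\\ Beyond Dirac Minimizers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Wasserstein Coordinate Descent (RWCD) is known to minimize smooth functionals that are geodesically convex or satisfy the Polyak--{\L}ojasiewicz (PL) condition. Either hypothesis forces a Dirac mass to be optimal. We ask which other measures can attract the method globally, and show that all of them can. For every target $\nu\in\PP$ we construct a $1$-smooth functional on which RWCD converges to $\nu$ almost surely from every absolutely continuous initial measure. The step size is constant, the functional does not change in time, and no noise is added to the particles. For compactly supported targets, possibly singular, and initial measures of finite entropy, the squared Wasserstein distance falls below $\epsilon$ after $\widetilde{\mathcal O}(1/\epsilon)$ expected iterations, with polynomial dependence on the dimension. A lower bound shows that no smooth functional improves this exponent at polynomial cost in the dimension. For a positive $C^{1,1}$ density on a box, we show that RWCD on the Lasry--Lions regularization of the squared distance converges linearly, in relative entropy as well as in Wasserstein distance, although the PL condition fails. The proofs rest on a dichotomy: where the gradient is too small to decrease the energy, a random coordinate step expands volume.
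\end{abstract}

\section{Introduction}

In sampling, generative modeling and mean-field physics, one optimizes over probability measures because the desired solution is spread out. The general problem is
\[
\min_{\mu\in\PP}E[\mu].
\]
Xu and Li~\cite{XL26} proposed to solve it by Random Wasserstein Coordinate Descent (RWCD),
\[
\mu_{k+1}=(\Id-\gamma_{i_k}U_{i_k}\gW E[\mu_k])_\#\mu_k ,
\]
where $i_k$ is a random coordinate and $U_i=e_ie_i^\top$. For functionals that are $L_i$-smooth along each coordinate, they recover the Euclidean rates in terms of $L_{\rm sum}=\sum_iL_i$. They obtain stationarity in general, and global optimality under geodesic convexity or the Polyak--{\L}ojasiewicz (PL) condition.

Each of the five experiments in~\cite{XL26} has a finitely supported minimizer, and four of them have a Dirac minimizer. There is a structural reason to expect this. A pushforward never splits an atom, so a theorem that holds for every initial measure also holds for a single particle. Indeed, the convexity and PL hypotheses each force a Dirac mass to be optimal (Proposition~\ref{prop:dirac}). The usual objectives with diffuse minimizers, such as relative entropy or $\W^2(\cdot,\nu)$, are not smooth. This leads to the question of this paper.
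\begin{quote}
\emph{For which measures $\nu$ is there a smooth functional on which RWCD converges to $\nu$ from every initial density? Can the convergence be linear when $\nu$ is diffuse?}
\end{quote}

The difficulty is that the gradient norm cannot certify progress. The method must stall on measures with too few atoms. Such measures are limits of densities, and the gradient is continuous, so it is also small at some densities that are far from optimal. A proof has to show that the iterates cannot stay near these traps for long.

We do so by tracking volume. Our functionals are defined through a coupling of $\mu$ with $\nu$, whose cost is a sum of a bias and a variance. The gradient sees only the bias. At every point that contributes to the variance, however, the update stretches some direction as strongly as smoothness permits. A random coordinate step detects this stretching through the trace of the Jacobian matrix. Since a density with bounded second moment cannot expand forever, the variance cannot dominate for long.

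\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Every Target Is Reachable:} For each $\nu\in\PP$ we give an explicit $1$-smooth functional $F$ on which RWCD converges almost surely to $\nu$ from every absolutely continuous $\mu_0\in\PP$ (Theorem~\ref{thm:all}). The complexity bound involves only the tails of $\nu$ and the entropy and second moment of $\mu_0$. It needs no density, connectedness or functional inequality for $\nu$.
\item \textbf{Linear Convergence Without PL:} If $\nu$ has a positive $C^{1,1}$ density on a box, RWCD on a $1$-smooth functional $G_\lambda$ converges at the rate $(1-m/L_{\rm sum})^k$, where $m$ is the quadratic growth constant (Theorem~\ref{thm:linear}). This is the rate of~\cite{XL26} for $m$-PL functionals, yet $G_\lambda$ has non-optimal stationary points. The initial density may be unbounded and may vanish on most of the box.
\item \textbf{Particles and Lower Bounds:} The results pass to particle approximations, uniformly in time. The exponent in Theorem~\ref{thm:all} is optimal among bounds polynomial in $d$. The maximum mean discrepancy (MMD) with a $C^\infty$ kernel admits no polynomial rate that is uniform over bounded initial densities.
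\end{itemize}

These results describe what smoothness allows. The gradient of $F$ or $G_\lambda$ is obtained from a convex transport problem involving $\nu$, and we count iterations, not the cost of solving that problem. Table~\ref{tab:summary} compares the guarantees.

\begin{table}[htb]
\centering\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\caption{Convergence to a global minimizer. The two MMD rows concern continuous-time flows on the torus.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Functional & Minimizer & Initial measure & Guarantee\\
\midrule
Smooth, convex or PL~\cite{XL26} & a Dirac mass is optimal & any & $\mathcal O(1/k)$ or linear\\
Coulomb MMD (singular)~\cite{BV23,CCCF26} & positive density & bounded density & exponential\\
Smoother Riesz MMD~\cite{CCCF26} & positive Sobolev density & near the target & polynomial\\
\midrule
$F$, smooth (Theorem~\ref{thm:all}) & any in $\PP$ & any density & a.s.\ convergence\\
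$F$, smooth (Theorem~\ref{thm:all}) & any with compact support & finite entropy & $\widetilde{\mathcal O}(1/\epsilon)$ steps\\
$G_\lambda$, smooth (Theorem~\ref{thm:linear}) & positive $C^{1,1}$ on a box & $L^p$ on the box & linear\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} reviews RWCD and the functional $G_\lambda$. Sections~\ref{sec:all} and~\ref{sec:linear} present the two convergence theorems. Section~\ref{sec:limits} treats particles and lower bounds. The one-step lemmas and auxiliary results are proved in the appendices.

\subsection{Related Work}
\begin{itemize}
\item \textbf{Convergence to a Prescribed Target:}
The early guarantees for MMD flows~\cite{AKSG19} and mean-field networks~\cite{CB18} are conditional on the behavior of the trajectory. For the Coulomb kernel, global exponential convergence is proved in~\cite{BV23} and strengthened in~\cite{CCCF26}. For smoother Riesz kernels, \cite{CCCF26} gives local polynomial rates. Other results concern a kernel built from the Langevin generator of the target~\cite{CLLMR20}, interaction energies with a spectral sign condition~\cite{LR26}, and the Sinkhorn divergence between Gaussians~\cite{HL26}. Obstructions to the PL condition for energy kernels appear in~\cite{RSW26}. To our knowledge, neither of our two conclusions was known for any globally smooth functional, even for its full gradient flow.

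\item \textbf{Regularized Wasserstein Distances:}
The functional $G_\lambda$ is not new. Up to scaling it is the Lasry--Lions regularization~\cite{LL86} of $\W^2(\cdot,\nu)$, whose smoothness was proved by Bertucci and Lions~\cite{BL24} for use in Hamilton--Jacobi equations. Gallou\"et, Natale and Todeschi~\cite{GNT24} identified the same problem with barycentric weak transport, whose optimizers were described by Gozlan and Juillet~\cite{GJ20}. Proposition~\ref{prop:G} is essentially contained in these works, and we reprove it in the form we need. The functional $F$ and the convergence analysis are new.

\item \textbf{Entropy and Volume Arguments:}
Using entropy as a second Lyapunov function is the idea behind flow interchange~\cite{MMS09}, and it appears in~\cite{CLLMR20,BV23}. Volume estimates near saddle points are familiar from perturbed gradient descent~\cite{JGNKJ17}, where fresh noise is injected at each saddle. Here the spread of the initial density has to suffice for the whole run. The rigidity of continuous geodesically convex functionals is studied in~\cite{CSS23}. Proposition~\ref{prop:dirac} is an elementary observation of that kind and serves only as motivation.
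\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $\Pi(\mu,\nu)$ for the set of couplings, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The symbol $\EE$ always refers to the random coordinates, and $\EE_k$ is the expectation given $i_0,\dots,i_{k-1}$.

\subsection{Review of RWCD}

\begin{definition}[Smoothness]\label{def:smooth}
A Wasserstein differentiable functional $E:\PP\to\R$ is \emph{$1$-smooth} if, for every Borel probability measure $P$ on a Polish space, the function $X\mapsto E[X_\#P]$ on $L^2(P;\R^d)$ has Fr\'echet gradient $\gW E[X_\#P]\circ X$, and this gradient is $1$-Lipschitz in $X$.
\end{definition}

Take $P=\mu$ and compare $\Id$ with $\Id+T$ and $\Id+U_iT$. This gives both smoothness conditions of~\cite[Definition~6]{XL26} with $L=L_i=1$, so $L_{\rm sum}=d$. The parameters $p_i=L_i/L_{\rm sum}$ and $\gamma_i=1/L_i$ of~\cite{XL26} then yield the iteration
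\begin{equation}\label{eq:rwcd}
\mu_{k+1}=(\Id-U_{i_k}\gW E[\mu_k])_\#\mu_k,\qquad i_k\ \text{independent and uniform on }\{1,\dots,d\}.
\end{equation}
The usual descent inequality gives
\begin{equation}\label{eq:descent}
E[\mu_{k+1}]\le E[\mu_k]-\tfrac12\|U_{i_k}\gW E[\mu_k]\|_{\mu_k}^2,\qquad
\EE_kE[\mu_{k+1}]\le E[\mu_k]-\tfrac1{2d}\|\gW E[\mu_k]\|_{\mu_k}^2 .
\end{equation}

As in~\cite{XL26}, $E$ is \emph{geodesically convex} if $E[\mu']\ge E[\mu]+\int\gW E[\mu](x)\cdot(x'-x)\,d\pi$ for all $\mu,\mu'$ and all optimal couplings $\pi$. It is \emph{$m$-PL} if $2m(E[\mu]-\min E)\le\|\gW E[\mu]\|_\mu^2$ for all $\mu$.

\begin{proposition}[Dirac minimizers]\label{prop:dirac}
Let $E:\PP\to\R$ be continuous and Wasserstein differentiable, and suppose it attains its minimum. If $E$ is geodesically convex, or if it is coordinate-wise smooth and $m$-PL, then some Dirac mass minimizes $E$.
\end{proposition}

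The proof is in Appendix~\ref{app:dirac}.

\subsection{A Smooth Substitute for the Squared Distance}

Fix a target $\nu\in\PP$. After a translation it has mean zero. Put $\sigma^2=\int|z|^2d\nu$. If $\sigma=0$, the potential energy $\frac12\int|x|^2d\mu$ answers our question, so we assume $\sigma>0$.

Disintegrate $\pi\in\Pi(\mu,\nu)$ as $\mu(dx)\pi_x(dz)$, and define its barycentric map, bias and variance by
\[
y(x)=\int z\,d\pi_x(z),\qquad b=\|\Id-y\|_\mu^2,\qquad v=\int|z-y(x)|^2d\pi=\sigma^2-\|y\|_\mu^2 .
\]
For $0\le\lambda\le\frac18$ let
\begin{equation}\label{eq:G}
G_\lambda[\mu]=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\frac\lambda2\,b+\frac{\lambda}{2(1+\lambda)}\,v\Big\}.
\end{equation}
Since $b+v=\int|x-z|^2d\pi$, we have
\begin{equation}\label{eq:compare}
\frac{\lambda}{2(1+\lambda)}\W^2(\mu,\nu)\le G_\lambda[\mu]\le\frac\lambda2\W^2(\mu,\nu).
\end{equation}
From now on $y,b,v$ refer to an optimal $\pi$ in~\eqref{eq:G}. We call $A=\{x:\pi_x\text{ is not a Dirac mass}\}$ its \emph{splitting set}.

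\begin{proposition}[Structure of $G_\lambda$; cf.~\cite{GJ20,GNT24,BL24}]\label{prop:G}
Let $0<\lambda\le\frac18$ and $K=1+1/\lambda$.
\begin{enumerate}[label=(\alph*)]
\item The minimum in~\eqref{eq:G} is attained, and $y$ is unique in $L^2(\mu)$. It has a version on $\R^d$ that is the $K$-Lipschitz gradient of a convex function.
\item $G_\lambda$ is $1$-smooth and convex along mixtures, with $\gW G_\lambda[\mu]=\lambda(\Id-y)$. For all $T\in L^2(\mu;\R^d)$,
\[
G_\lambda[(\Id+T)_\#\mu]\le G_\lambda[\mu]+\langle\gW G_\lambda[\mu],T\rangle_\mu+\tfrac\lambda2\|T\|_\mu^2 .
\]
\item Suppose $\mu$ has a density $\rho$, and put $a_i=\partial_iy_i\in[0,K]$. Then
\begin{equation}\label{eq:trace}
a_1+\dots+a_d\ge K\qquad\mu\text{-a.e.\ on }A .
\end{equation}
The update map $\Phi_i=\Id+\lambda U_i(y-\Id)$ is a Lipschitz bijection with Jacobian determinant $J_i=1-\lambda+\lambda a_i\in[1-\lambda,2]$. The measure $(\Phi_i)_\#\mu$ has a density $\rho'$, and $(\rho'\circ\Phi_i)J_i=\rho$ almost everywhere.
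\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:G}. For $\mu=\delta_0$ we have $y(0)=0$. Thus $\delta_0$ is a stationary point with positive energy, and $G_\lambda$ satisfies no PL inequality.

\section{Global Convergence to an Arbitrary Target}\label{sec:all}

By Proposition~\ref{prop:G}(c), a step loses at most about $\lambda$ in log-volume, and on the splitting set it gains about $1/d$ on average. The gain wins when $\mu(A)$ is large compared with $d\lambda$. Near the target, $\mu(A)$ can be small even when the variance dominates. We therefore let the functional select a smaller $\lambda$ there.

For $t\in[0,1]$ define the tail modulus
\[
\omega(t)=\sigma^2t+\sup\Big\{\int|z|^2d\varrho:\ 0\le\varrho\le\nu,\ \varrho(\R^d)\le t\Big\}.
\]
The supremum is the integral over $[0,t]$ of the decreasing rearrangement of $|z|^2$. Hence $\omega$ is continuous, $\omega(0)=0$, $\omega(1)=2\sigma^2$, and $\omega(t)-\sigma^2t$ is nondecreasing. If $\||z|\|_{L^p(\nu)}\le R$ for some $p\in(2,\infty]$, H\"older's inequality gives $\omega(t)\le2R^2t^{1-2/p}$. Set
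\begin{equation}\label{eq:F}
F[\mu]=\max_{0\le t\le1}\Big\{G_{\lambda_0t}[\mu]-\lambda_0\int_0^t\omega(u)\,du\Big\},\qquad\lambda_0=\frac1{8d}.
\end{equation}
The expression in braces is upper semicontinuous and strongly concave in $t$, so it has a unique maximizer $t(\mu)$. By~\eqref{eq:compare}, for every $s\in[0,1]$,
\begin{equation}\label{eq:Fcompare}
\lambda_0s\Big(\frac49\W^2(\mu,\nu)-\omega(s)\Big)\le F[\mu]\le\frac{\lambda_0}2\W^2(\mu,\nu).
\end{equation}
In particular $F[\nu]=0=t(\nu)$, while $F[\mu]>0$ and $t(\mu)>0$ for $\mu\ne\nu$.

\begin{proposition}[Smoothness of $F$]\label{prop:F}
The functional $F$ is $1$-smooth and convex along mixtures, and $\gW F[\nu]=0$. Let $\mu\neq\nu$, $t=t(\mu)$ and $\lambda=\lambda_0t$, and let $y,b,v$ be those of $G_\lambda[\mu]$. Then $\gW F[\mu]=\lambda(\Id-y)$, and
\begin{equation}\label{eq:t}
b+v\ge2\omega(t),\qquad F[\mu]\ge\tfrac12\lambda_0\sigma^2t^2,\qquad F[\mu]\le\tfrac98\lambda_0t\,\omega(t)\ \text{ if }t<1 .
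\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:F}. For an initial measure $\mu_0$ with density $\rho_0$, put
\[
B^2=\sigma^2+\int|x|^2d\mu_0,\qquad H_0=\int\rho_0\ln\rho_0\,dx+\frac d2\ln\frac{2\pi eB^2}{d}\ \in[0,\infty].
\]
For example, $H_0=\frac d2\ln2$ when $\mu_0=\mathcal N(0,\frac{\sigma^2}dI_d)$.

\begin{theorem}[Convergence to an arbitrary target]\label{thm:all}
Let $\mu_0\in\PP$ be absolutely continuous, and run~\eqref{eq:rwcd} with $E=F$. For $s\in(0,1)$, let $N_s$ be the first index such that $\W^2(\mu_k,\nu)\le5\omega(s)$ for all $k\ge N_s$.
\begin{itemize}
\item \textbf{Any density:} $\EE N_s<\infty$ for every $s$. In particular, $\W(\mu_k,\nu)\to0$ almost surely.
\item \textbf{Finite entropy:} If $H_0<\infty$, then
\[
\EE N_s\le\frac{8d}{s}\Big(H_0+9d\ln\Big(1+\frac{B^2}{\sigma^2s^2}\Big)\Big).
\]
\end{itemize}
\end{theorem}

For instance, let $\nu$ be any measure supported in a ball of radius $R$, and start from the Gaussian above. Then $\W^2(\mu_k,\nu)\le\epsilon R^2$ holds permanently after $\mathcal O\big(\frac{d^2}\epsilon\ln\frac1\epsilon\big)$ expected iterations.

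The proof relies on the following substitute for the PL inequality. Its proof is deferred to Appendix~\ref{app:dichotomy}.

\begin{lemma}[Descent or expansion]\label{lem:dichotomy}
Let $\mu\ne\nu$ be absolutely continuous and let $\lambda=\lambda_0t(\mu)$. Denote by $\Lambda(\mu)=\frac1d\sum_i\int\ln J_i\,d\mu$ the expected gain in log-volume in one step. Then $\Lambda(\mu)\ge-\frac87\lambda$, and
\[
\|\gW F[\mu]\|_\mu^2\ge\lambda F[\mu]\qquad\text{or}\qquad\Lambda(\mu)\ge4\lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Proposition~\ref{prop:G}(c), each $\mu_k$ has a density $\rho_k$. Let $X_k$ be the composition of the first $k$ update maps, and let $\mathcal J_k\in[(7/8)^k,2^k]$ be the product of their Jacobians along the trajectory. Then $(\rho_k\circ X_k)\mathcal J_k=\rho_0$. Put $S_k=\int\ln\mathcal J_k\,d\mu_0$, so that $S_0=0$ and $\EE_kS_{k+1}-S_k=\Lambda(\mu_k)$ whenever $\mu_k\neq\nu$.

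\medskip\noindent\textbf{Total expansion is limited.}
A step along coordinate $i$ replaces $x_i$ by $(1-\lambda)x_i+\lambda y_i$, and $\|y_i\|_{\mu_k}\le\|z_i\|_\nu$ by Jensen's inequality. By induction $\|x_i\|_{\mu_k}\le\max\{\|x_i\|_{\mu_0},\|z_i\|_\nu\}$, so $\int|x|^2d\mu_k\le B^2$. Let $g$ be the density of $\mathcal N(0,\frac{B^2}dI_d)$. Then, $\mu_0$-almost everywhere,
\begin{equation}\label{eq:logJ}
\ln\mathcal J_k=\ln\rho_0-(\ln g)\circ X_k+\Big(\ln\frac g{\rho_k}\Big)\circ X_k .
\end{equation}
We have $-\int\ln g\,d\mu_k\le\frac d2\ln(2\pi eB^2/d)$ and $\int\ln(g/\rho_k)\,d\mu_k\le0$. Therefore $S_k\le H_0$.

If $H_0=\infty$, fix $M\ge1$. On $\{\rho_0\le M\}$, bound~\eqref{eq:logJ} by $\ln M+(|\ln g|+g/\rho_k)\circ X_k$, whose integral is bounded uniformly in $k$. Elsewhere use $\ln\mathcal J_k\le k$. Choosing $M$ so that $\mu_0(\rho_0>M)\le\lambda_0s/2$ gives a deterministic constant $C_s$ with
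\begin{equation}\label{eq:Ssub}
S_k\le C_s+\tfrac12\lambda_0s\,k\qquad\text{for all }k .
\end{equation}

\medskip\noindent\textbf{A Lyapunov function.}
Let $\tau=\inf\{k:t(\mu_k)\le s\}$ and $F_s=\frac12\lambda_0\sigma^2s^2$, and define
\[
\mathcal L_k=9d\ln\big(1+F[\mu_k]/F_s\big)-S_k .
\]
Suppose $k<\tau$, and write $\lambda=\lambda_0t(\mu_k)>\lambda_0s$. Then $F[\mu_k]\ge F_s$ by~\eqref{eq:t}. Concavity of the logarithm and~\eqref{eq:descent} give
\[
\EE_k\mathcal L_{k+1}-\mathcal L_k
\le9d\,\frac{\EE_kF[\mu_{k+1}]-F[\mu_k]}{F[\mu_k]+F_s}-\Lambda(\mu_k)
\le-\frac94\,\frac{\|\gW F[\mu_k]\|_{\mu_k}^2}{F[\mu_k]}-\Lambda(\mu_k).
\]
In the first case of Lemma~\ref{lem:dichotomy}, the right side is at most $(-\frac94+\frac87)\lambda$. In the second, it is at most $-4\lambda$. In both cases it is at most $-\lambda_0s$. Sum over $k<\tau\wedge n$, and use $\mathcal L_k\ge-S_k$ and $F[\mu_0]\le\frac{\lambda_0}2\W^2(\mu_0,\nu)\le\frac{\lambda_0}2B^2$. This yields
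\[
\lambda_0s\,\EE[\tau\wedge n]\le9d\ln\Big(1+\frac{B^2}{\sigma^2s^2}\Big)+\EE S_{\tau\wedge n}.
\]
Inserting~\eqref{eq:Ssub} and letting $n\to\infty$ shows that $\EE\tau<\infty$. Inserting $S_k\le H_0$ instead gives the stated bound for $\EE\tau$.

\medskip\noindent\textbf{The iterates stay close.}
For $k\ge\tau$, monotonicity of the energy and~\eqref{eq:t} give $F[\mu_k]\le F[\mu_\tau]\le\frac98\lambda_0s\,\omega(s)$. By~\eqref{eq:Fcompare},
\[
\W^2(\mu_k,\nu)\le\tfrac94\cdot\tfrac{17}8\,\omega(s)\le5\omega(s).
\]
Hence $N_s\le\tau$. Almost sure convergence follows because $\omega(s)\to0$ as $s\to0$.
\end{proof}

The same proof applies to full gradient descent with unit step. One replaces the diagonal entries $a_i$ by the eigenvalues of $\nabla y$, and averages over $i$ by sums. The bound on $N_s$ then becomes deterministic and is divided by $d$.

\section{Linear Convergence to a Diffuse Target}\label{sec:linear}

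For a regular target we can compare the density of $\mu_k$ with that of $\nu$ pointwise. The parameter $\lambda$ can then stay fixed. We work on a box because a coordinate step toward a point of a box remains inside it.

\begin{assumption}[Regular target]\label{asp:box}
The target is $\nu=e^{-V}\mathbf 1_Q\,dx$, where $Q$ is a product of compact intervals with diameter $D$ and $V\in C^{1,1}(Q)$. The constant $\beta$ satisfies
\[
\beta\ge\max\big\{8,\ D\|\nabla V\|_\infty,\ D^2\operatorname{Lip}(\nabla V)\big\}.
\]
\end{assumption}

For $\mu=r\nu$ we use the Tsallis divergence
\[
\mathcal T[\mu]=\beta\int\big(r^{1/\beta}-1\big)\,d\mu\ \ge\ \int\ln r\,d\mu=\KL(\mu\,|\,\nu).
\]
It is finite exactly when the density of $\mu$ lies in $L^{1+1/\beta}(Q)$. Taking $\beta$ large covers $L^p(Q)$ for any given $p>1$.

\begin{theorem}[Linear convergence]\label{thm:linear}
Under Assumption~\ref{asp:box}, let $0<\lambda\le\frac1{8(d+\beta)}$, and let $\mu_0$ be supported in $Q$ with density in $L^{1+1/\beta}(Q)$. Then the iterates of~\eqref{eq:rwcd} with $E=G_\lambda$ satisfy
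\[
\EE\Big[\KL(\mu_k\,|\,\nu)+\frac{3\beta}{D^2}\W^2(\mu_k,\nu)\Big]
\le\Big(1-\frac\lambda d\Big)^k\Big(\mathcal T[\mu_0]+\frac{4\beta}{D^2}\W^2(\mu_0,\nu)\Big).
\]
With the largest admissible $\lambda$, the bound shrinks by a factor $\epsilon$ in $\mathcal O\big(d(d+\beta)\ln\frac1\epsilon\big)$ iterations.
\end{theorem}

By~\eqref{eq:compare}, $G_\lambda\ge\frac m2\W^2(\cdot,\nu)$ with $m=\lambda/(1+\lambda)$, and $1-\lambda/d\le1-m/L_{\rm sum}$. For this functional the exponent is sharp up to a factor of two. Indeed, $y$ has mean zero, so each step multiplies one coordinate of the mean of $\mu_k$ by $1-\lambda$. Hence $\EE\W^2(\mu_k,\nu)\ge(1-2\lambda/d)^k|\int x\,d\mu_0|^2$.

The theorem is built on the following lemma, whose proof is deferred to Appendix~\ref{app:tsallis}. It shows that $\mathcal T$ dissipates the variance, the part of the energy that the gradient misses.

\begin{lemma}[One-step estimate for the density]\label{lem:tsallis}
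Under the assumptions of Theorem~\ref{thm:linear}, every $\mu_k$ is supported in $Q$ and has $\mathcal T[\mu_k]<\infty$. If $b$ and $v$ are the bias and variance at $\mu_k$, then
\[
\EE_k\mathcal T[\mu_{k+1}]\le\Big(1-\frac\lambda d\Big)\mathcal T[\mu_k]+\frac{\lambda\beta}{dD^2}\,(2b-4v).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Apply Proposition~\ref{prop:G}(b) with $T=\lambda U_i(y-\Id)$ and average over $i$:
\[
\EE_kG_\lambda[\mu_{k+1}]-G_\lambda[\mu_k]\le-\Big(1-\frac\lambda2\Big)\frac{\lambda^2b}d\le-\frac{3\lambda^2b}{4d}.
\]
Let $\mathcal M=\mathcal T+\frac{8\beta}{\lambda D^2}G_\lambda$. By Lemma~\ref{lem:tsallis} and $G_\lambda[\mu_k]\le\frac\lambda2(b+v)$,
\[
\EE_k\mathcal M[\mu_{k+1}]-\mathcal M[\mu_k]
\le-\frac\lambda d\Big(\mathcal T[\mu_k]+\frac{4\beta}{D^2}(b+v)\Big)\le-\frac\lambda d\,\mathcal M[\mu_k].
\]
Thus $\EE\mathcal M[\mu_k]\le(1-\lambda/d)^k\mathcal M[\mu_0]$. The claim follows from~\eqref{eq:compare} and $\mathcal T\ge\KL$.
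\end{proof}

\section{Particle Approximation and Lower Bounds}\label{sec:limits}

Let $E$ be $1$-smooth, and run~\eqref{eq:rwcd} from $\mu_0$ and $\mu_0'$ with the same coordinates. Realize both runs in $L^2(P;\R^d)$, where $P$ is an optimal coupling of $\mu_0$ and $\mu_0'$. If $h$ is the difference of the iterates and $h'$ the difference of their gradients, then $\|h'\|\le\|h\|$ and
\[
\frac1d\sum_i\|h-U_ih'\|^2=\|h\|^2-\frac2d\langle h,h'\rangle+\frac1d\|h'\|^2\le\Big(1+\frac3d\Big)\|h\|^2 .
\]
Consequently,
\begin{equation}\label{eq:stability}
\EE\,\W^2(\mu_k,\mu_k')\le e^{3k/d}\,\W^2(\mu_0,\mu_0').
\end{equation}

\subsection{Finitely Many Particles}

Our theorems exclude atomic initial measures, but they control the long-time error of a particle implementation.

\begin{proposition}\label{prop:particles}
Let $\mu_0^N$ be empirical measures with $\W(\mu_0^N,\mu_0)\to0$, and let $\mu_k^N$ be their iterates. In the setting of Theorem~\ref{thm:all}, $\EE\limsup_{k}\W^2(\mu_k^N,\nu)\to0$ as $N\to\infty$. In the setting of Theorem~\ref{thm:linear}, for every $n$,
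\[
\EE\sup_{k\ge n}\W^2(\mu_k^N,\nu)\le\frac94\Big(e^{3n/d}\,\W^2(\mu_0^N,\mu_0)+\frac{D^2(\mathcal T[\mu_0]+4\beta)}{3\beta}\,e^{-\lambda n/d}\Big).
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:stability}, $\EE\W^2(\mu_n^N,\nu)\le2e^{3n/d}\W^2(\mu_0^N,\mu_0)+2\EE\W^2(\mu_n,\nu)$. Let $k\ge n$. For $F$, monotonicity of the energy and~\eqref{eq:Fcompare} give
\[
\tfrac49\W^2(\mu_k^N,\nu)\le\omega(s)+\tfrac1{2s}\W^2(\mu_n^N,\nu).
\]
Also $\EE\W^2(\mu_n,\nu)\to0$, by Theorem~\ref{thm:all} and the bound on second moments. Let $N\to\infty$, then $n\to\infty$, then $s\to0$. For $G_\lambda$, monotonicity and~\eqref{eq:compare} give $\W^2(\mu_k^N,\nu)\le\frac98\W^2(\mu_n^N,\nu)$, and we apply Theorem~\ref{thm:linear}.
\end{proof}

\subsection{Example 1: A Lower Bound for Every Smooth Functional}

\begin{proposition}\label{prop:lower}
Let $\nu$ be uniform on $Q=[-\frac12,\frac12]^d$, and let $\epsilon\in[2^{1-d},1]$. There is an absolutely continuous $\mu_0$ on $Q$ with $H_0\le5d$ such that, for every $1$-smooth $E$ and $k=\lfloor d/\epsilon\rfloor$,
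\[
\mathbb P\big(\W^2(\mu_k,\nu)\ge\epsilon d/548\big)\ge\tfrac12 .
\]
\end{proposition}

\begin{proof}
Let $\eta^2=\epsilon e^{-3/\epsilon}/274$ and $\mu_0=(1-\epsilon)\nu+\epsilon\,\mathrm{Unif}(\eta Q)$. Since entropy is convex and $B^2\le d/6$,
\[
H_0\le\frac d2\Big(\epsilon\ln\frac{274}\epsilon+3+\ln\frac{\pi e}3\Big)\le5d .
\]
Obtain $\mu_0'$ by moving all the mass in $\eta Q$ to the origin, so that $\W^2(\mu_0,\mu_0')\le\eta^2d/4$. By~\eqref{eq:stability} and Markov's inequality, $\W^2(\mu_k,\mu_k')\le\epsilon d/548$ with probability at least $\frac12$.

The measure $\mu_k'$ has an atom of mass at least $\epsilon$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, which equals $2^{-d}\le\epsilon/2$ for $R^2=d/(8\pi e)$. So $\W^2(\mu_k',\nu)\ge\epsilon R^2/2\ge\epsilon d/137$, and the triangle inequality concludes the proof.
\end{proof}

Here $\omega(s)\le sd/3$. Theorem~\ref{thm:all} with $s=\epsilon/1000$ shows that RWCD on $F$ gets permanently below this error in $\mathcal O(\frac{d^2}\epsilon\ln\frac2\epsilon)$ expected iterations. On any $1$-smooth functional it needs at least $\frac d{2\epsilon}$. Since $\epsilon$ can be exponentially small in $d$, no bound of the form $\mathrm{poly}(d,H_0)\,\epsilon^{-\theta}$ with $\theta<1$ is possible.

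\subsection{Example 2: MMD with a Smooth Kernel}

Let $\nu$ be as in Example~1. Let $E[\mu]=\frac12\iint\kappa(x-x')\,d(\mu-\nu)(x)\,d(\mu-\nu)(x')$, where $\kappa$ is a positive definite $C^\infty$ kernel scaled so that $E$ is $1$-smooth. The Gaussian kernel used in~\cite{XL26} is an example. Such kernels barely see high frequencies (compare~\cite[Remark~1.6]{CCCF26}), and this rules out a uniform polynomial rate.

Fix an even, nonzero $\chi\in C_c^\infty(\operatorname{int}Q)$ with $0\le\chi\le1$, and take $\mu_0=\nu+\frac12\chi(x)\sin(jx_1)\,dx$. Its density lies in $[\frac12,\frac32]$. Testing against the $1$-Lipschitz function $\sin(jx_1)/j$ gives $\W(\mu_0,\nu)\ge c/j$ for large $j$. Repeated integration by parts gives $E[\mu_0]\le C_pj^{-p-2}$ for every $p\ge1$. By~\eqref{eq:descent} and the Cauchy--Schwarz inequality, $\W(\mu_k,\mu_0)\le\sqrt{2kE[\mu_0]}$. For large $k$, choose $j=(8C_pk/c^2)^{1/p}$. Then, for every sequence of coordinates,
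\[
\W(\mu_k,\nu)\ge\frac c{2j}=c_p\,k^{-1/p}.
\]
On the same class of initial measures, Theorem~\ref{thm:linear} gives a uniform linear rate for $G_\lambda$.

\section{Conclusion}

The convex and PL theories of RWCD apply only when a Dirac mass is optimal, but smoothness itself imposes no restriction on the limit. Every measure in $\PP$ attracts all initial densities for a suitable smooth functional, and regular densities on a box attract at a linear rate. In both proofs, the volume gained on the splitting set compensates for a small gradient.

Two questions remain open. We do not know whether every compactly supported target can be reached at a linear rate from bounded initial densities. There is also a factor of $d$, besides a logarithm, between Theorem~\ref{thm:all} and Proposition~\ref{prop:lower}.

\appendix

\section{Proofs of the One-Step Lemmas}

\subsection{Proof of Lemma~\ref{lem:dichotomy}}\label{app:dichotomy}

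\begin{proof}
Write $t=t(\mu)=8d\lambda$. The function $a\mapsto\ln(1-\lambda+\lambda a)$ is concave on $[0,K]$. Its endpoint values are $\ln(1-\lambda)\ge-\frac87\lambda$ and $\ln2$. Hence $\ln J_i\ge-\frac87\lambda+\frac{a_i}K\ln2$. Summing over $i$ and using~\eqref{eq:trace}, we obtain
\[
\Lambda(\mu)\ge-\frac87\lambda+\frac{\ln2}d\,\mu(A).
\]
This proves the first claim. If $\mu(A)\ge t$, it also gives $\Lambda(\mu)\ge(8\ln2-\frac87)\lambda\ge4\lambda$.

Suppose now that $\mu(A)<t$. The second marginal of the restriction of $\pi$ to $A\times\R^d$ is dominated by $\nu$ and has mass $\mu(A)$. Only $A$ contributes to the variance, so by~\eqref{eq:t},
\[
v\le\int_{A\times\R^d}|z|^2d\pi\le\omega(t)\le\frac{b+v}2 .
\]
Thus $v\le b$, and $\lambda F[\mu]\le\frac{\lambda^2}2(b+v)\le\lambda^2b=\|\gW F[\mu]\|_\mu^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tsallis}}\label{app:tsallis}

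\begin{proof}
We argue by induction. Let $\mu=\mu_k=r\nu$ have Lebesgue density $\rho$. All pointwise statements below hold $\mu$-almost everywhere. Since $y(x)\in Q$ and $Q$ is a box, $\Phi_i(x)\in Q$. Put
\[
u=y-x,\quad\eta=\frac{|u|^2}{D^2}\le1,\quad\xi=r^{1/\beta},\quad\Delta_i=V(\Phi_i(x))-V(x),\quad\ell_i=\ln J_i .
\]
Then $|\Delta_i|\le\lambda\beta|u_i|/D\le\frac18$ and $|\ell_i|\le\ln2$. By Proposition~\ref{prop:G}(c), the density of $(\Phi_i)_\#\mu$ with respect to $\nu$, evaluated at $\Phi_i(x)$, is $r(x)e^{\Delta_i-\ell_i}$. So $\mathcal T[\mu_{k+1}]$ is finite, and
\begin{equation}\label{eq:Gamma}
\EE_k\mathcal T[\mu_{k+1}]-\mathcal T[\mu]=\frac1d\int\xi\,\Gamma\,d\mu,\qquad\Gamma=\beta\sum_i\big(e^{(\Delta_i-\ell_i)/\beta}-1\big).
\end{equation}
Define $h(a)=\ell-\frac14\ell^2$, where $\ell=\ln(1-\lambda+\lambda a)$. Using $e^w\le1+w+w^2$ for $|w|\le1$, and $\beta\ge8$, we get
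\[
\Gamma\le\sum_i\Big(\Delta_i+\frac2\beta\Delta_i^2\Big)-\sum_ih(a_i).
\]

\medskip\noindent\textbf{The potential terms.}
Assumption~\ref{asp:box} gives
\[
\sum_i\Delta_i\le\lambda\nabla V(x)\cdot u+\tfrac12\lambda^2\beta\eta,\qquad
\nabla V(x)\cdot u\le V(y)-V(x)+\tfrac12\beta\eta,\qquad
\frac2\beta\sum_i\Delta_i^2\le2\lambda^2\beta\eta .
\]
Since $\frac12+\frac52\lambda\le1$, it follows that
\begin{equation}\label{eq:Gamma2}
\Gamma\le\lambda\big(V(y)-V(x)+\beta\eta\big)-\sum_ih(a_i).
\end{equation}

\medskip\noindent\textbf{Two bounds on $h$.}
We claim that
\begin{equation}\label{eq:h}
h(a)\ge-2\lambda+\frac a{2K}\ \text{ on }[0,K],\qquad h(a)\ge\lambda\ln a\ \text{ on }(0,K].
\end{equation}
The map $\ell\mapsto\ell-\frac14\ell^2$ is concave and increasing for $\ell\le\ln2$, so $h$ is concave. Moreover $h(0)\ge-2\lambda$ and $h(K)=\ln2-\frac14(\ln2)^2\ge\frac12$. This gives the first bound. For the second, note that $h(1)=0$ and
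\[
\frac d{da}\big(h(a)-\lambda\ln a\big)=\frac{\lambda}{a(1-\lambda+\lambda a)}\Big((1-\lambda)(a-1)-\frac{a\ell}2\Big).
\]
For $1\le a\le K$ we have $a|\ell|\le K\lambda(a-1)=(1+\lambda)(a-1)$. For $a\le1$ we have $a|\ell|\le\frac\lambda{1-\lambda}(1-a)\le1-a$. Since $\frac{1+\lambda}2<1-\lambda$, the derivative has the sign of $a-1$. This proves the second bound.

\medskip\noindent\textbf{On the splitting set.}
Combine~\eqref{eq:Gamma2}, the first bound in~\eqref{eq:h}, \eqref{eq:trace} and $|V(y)-V(x)|\le\beta$. This gives $\Gamma\le2\lambda(\beta+d)-\frac12\le-\frac14\le-\lambda\beta$. Hence
\begin{equation}\label{eq:onA}
\xi\Gamma\le-\lambda\beta(\xi-1)-\lambda\beta\qquad\text{on }A .
\end{equation}

\medskip\noindent\textbf{Off the splitting set.}
Here $\pi_x=\delta_{y(x)}$, so $y_\#(\mu|_{A^c})\le\nu$. For every Borel set $S\subset A^c\cap y^{-1}(Q)$, the area formula for the Lipschitz map $y$ gives
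\[
\mu(S)\le\nu(y(S))\le\int_Se^{-V(y(x))}\det\nabla y(x)\,dx .
\]
Thus $\det\nabla y\ge\rho\,e^{V(y)}=r\,e^{V(y)-V(x)}>0$ off $A$. The matrix $\nabla y$ is symmetric and positive semidefinite, so Hadamard's inequality gives $\prod_ia_i\ge\det\nabla y$. By the second bound in~\eqref{eq:h},
\[
\sum_ih(a_i)\ge\lambda\big(\ln r+V(y)-V(x)\big).
\]
Then~\eqref{eq:Gamma2} yields $\Gamma\le\lambda\beta(\eta-\ln\xi)$. Since $\xi\ln(e^\eta/\xi)\le e^\eta-\xi\le1+2\eta-\xi$,
\begin{equation}\label{eq:offA}
\xi\Gamma\le-\lambda\beta(\xi-1)+2\lambda\beta\eta\qquad\text{off }A .
\end{equation}

\medskip
Integrating~\eqref{eq:onA} and~\eqref{eq:offA}, we find
\[
\int\xi\Gamma\,d\mu\le-\lambda\mathcal T[\mu]+\frac{2\lambda\beta b}{D^2}-\lambda\beta\,\mu(A).
\]
A probability measure on $Q$ has variance at most $D^2/4$, so $\mu(A)\ge4v/D^2$. Substituting into~\eqref{eq:Gamma} completes the proof.
\end{proof}

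\section{Proofs of Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:dirac}}\label{app:dirac}

\begin{proof}
Suppose $E$ is geodesically convex, and let $\mu_*$ be a minimizer with mean $\bar x$. Then
\[
E[\mu_*]\ge E[\delta_{\bar x}]+\gW E[\delta_{\bar x}](\bar x)\cdot\int(x-\bar x)\,d\mu_*=E[\delta_{\bar x}].
\]
In the PL case, run RWCD with $p_i=L_i/L_{\rm sum}$ and $\gamma_i=1/L_i$ from a Dirac mass, so that $\mu_k=\delta_{x_k}$. By~\cite[Theorem~12]{XL26}, $\EE[E[\mu_k]-\min E]\le(1-m/L_{\rm sum})^k(E[\mu_0]-\min E)$. The coordinate descent inequality~\cite[Proposition~7]{XL26} gives $\frac12L_{i_k}|x_{k+1}-x_k|^2\le E[\mu_k]-\min E$. Hence $\sum_k\EE|x_{k+1}-x_k|<\infty$. Almost surely, $x_k$ converges to some $x_\infty$ and $E[\delta_{x_k}]\to\min E$. By continuity, $\delta_{x_\infty}$ is a minimizer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:G}}\label{app:G}

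\begin{proof}
\textbf{A projection formula.}
Let $P$ be as in Definition~\ref{def:smooth}, and let $C_P\subset L^2(P;\R^d)$ be the set of barycentric maps of couplings in $\Pi(P,\nu)$. It is convex and lies in the ball of radius $\sigma$. It is also weakly compact. Indeed, $\Pi(P,\nu)$ is narrowly compact, $\pi\mapsto\int f(\zeta)\cdot z\,d\pi(\zeta,z)$ is continuous on it for bounded continuous $f$, and such $f$ are dense in $L^2(P;\R^d)$.

For $X\in L^2(P;\R^d)$ and $Y\in C_P$, define
\[
q_\lambda(X,Y)=\frac\lambda2\|X-Y\|^2+\frac{\lambda}{2(1+\lambda)}\big(\sigma^2-\|Y\|^2\big).
\]
For $\lambda>0$, expanding the squares gives
\begin{equation}\label{eq:square}
q_\lambda(X,Y)=\frac{\lambda^2}{2(1+\lambda)}\|KX-Y\|^2-\frac12\|X\|^2+\frac{\lambda\sigma^2}{2(1+\lambda)} .
\end{equation}
So $q_\lambda(X,\cdot)$ has a unique minimizer on $C_P$, the projection of $KX$. The case $P=\mu$, $X=\Id$ is problem~\eqref{eq:G}, which proves attainment and uniqueness of $y$.

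Now let $X_\#P=\mu$. If $y'\in C_\mu$, then $y'\circ X\in C_P$. Conversely, the conditional expectation given $X$ of any $Y\in C_P$ has this form, and it is no farther from $KX$ than $Y$ is. Therefore
\begin{equation}\label{eq:lift}
G_\lambda[X_\#P]=\min_{Y\in C_P}q_\lambda(X,Y),\qquad\text{with minimizer }Y=y\circ X .
\end{equation}

\medskip\noindent\textbf{Smoothness.}
Let $Y=y\circ X$ and $g=\lambda(X-Y)$. For every $X'\in L^2(P;\R^d)$,
\begin{equation}\label{eq:twosided}
-\tfrac12\|X'-X\|^2\le G_\lambda[X'_\#P]-G_\lambda[X_\#P]-\langle g,X'-X\rangle\le\tfrac\lambda2\|X'-X\|^2 .
\end{equation}
The upper bound follows by using $Y$ as a competitor at $X'$. For the lower bound, \eqref{eq:square} shows that $G_\lambda[X_\#P]+\frac12\|X\|^2$ is, up to a constant, a positive multiple of $\operatorname{dist}^2(KX,C_P)$. It is therefore convex, with gradient $\lambda(KX-Y)=g+X$.

A two-sided bound of this kind, with both constants at most $\frac12$, implies $1$-smoothness. To see this, add $\frac12\|X\|^2$ to obtain a convex function that satisfies the quadratic upper bound with constant $2$. Its gradient is cocoercive. So for $h=X'-X$ and the corresponding difference $h'$ of the values of $g$,
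\[
\|h'+h\|^2\le2\langle h'+h,h\rangle,\qquad\text{that is,}\qquad\|h'\|\le\|h\|.
\]
Taking for $P$ a coupling of two measures in~\eqref{eq:twosided} gives Wasserstein differentiability. The field $\lambda(\Id-y)$ is a Lipschitz gradient by the next step. It thus lies in the $L^2(\mu)$-closure of $\nabla C_c^\infty$ and equals $\gW G_\lambda[\mu]$.

For a mixture of $\mu^0$ and $\mu^1$ with optimal maps $y^0$ and $y^1$, let $P$ be the corresponding labeled mixture on $\{0,1\}\times\R^d$. Using $X(j,x)=x$ and the competitor $Y(j,x)=y^j(x)$ in~\eqref{eq:lift} proves convexity along mixtures.

\medskip\noindent\textbf{The optimal map.}
Let $\pi$ be optimal in~\eqref{eq:G}, and put $w(x)=Kx-y(x)$. Since $y$ is the projection of $K\Id$ onto $C_\mu$,
\[
\int w(x)\cdot z\,d\pi'\le\int w(x)\cdot z\,d\pi\qquad\text{for all }\pi'\in\Pi(\mu,\nu).
\]
Every coupling of $w_\#\mu$ and $\nu$ is the image of some $\pi'$ under $(x,z)\mapsto(w(x),z)$. Hence the image of $\pi$ is optimal for the quadratic cost. By the Knott--Smith criterion~\cite[Theorem~2.12]{V03}, there is a proper lower semicontinuous convex function $\psi$ with $w(x)\in\partial\psi(z)$ for $\pi$-a.e.\ $(x,z)$.

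The set $\{z':w(x)\in\partial\psi(z')\}$ is closed and convex. For $\pi$-a.e.\ $(x,z)$ it therefore contains the barycenter $y(x)$ and the segment from $y(x)$ to $z$. Define $\bar y(x)=(\Id+\partial\psi)^{-1}(Kx)$. This is the $K$-Lipschitz gradient of a convex function, because $(\Id+\partial\psi)^{-1}=\nabla(\psi+\frac12|\cdot|^2)^*$. The inclusion of the segment says that
\begin{equation}\label{eq:segment}
\bar y\Big(x+\frac\theta K\big(z-y(x)\big)\Big)=y(x)+\theta\big(z-y(x)\big),\qquad0\le\theta\le1 .
\end{equation}
Taking $\theta=0$ shows that $\bar y$ is a version of $y$. This completes (a) and (b).

\medskip\noindent\textbf{The splitting set.}
If $\mu$ has a density, then $\nabla y$ exists $\mu$-almost everywhere and is symmetric, with eigenvalues in $[0,K]$. For $\mu$-a.e.\ $x\in A$, \eqref{eq:segment} holds for some $z\ne y(x)$. Differentiating at $\theta=0$ shows that $K$ is an eigenvalue of $\nabla y(x)$, which proves~\eqref{eq:trace}.

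Finally, $\Phi_i$ is Lipschitz and maps each line parallel to $e_i$ onto itself, increasingly and with slope at least $1-\lambda$. It is thus a bijection with Jacobian determinant $J_i$, and the area formula gives the identity for the densities.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:F}}\label{app:F}

\begin{proof}
Convexity along mixtures is inherited from $G_\lambda$. Let $X_\#P=\mu$ and consider
\[
(Y,t)\longmapsto q_{\lambda_0t}(X,Y)-\lambda_0\int_0^t\omega\qquad\text{on }C_P\times[0,1].
\]
This function is convex and continuous in $Y$ by~\eqref{eq:square}. It is concave and continuous in $t$, because $\|Y\|\le\sigma$. Both sets are closed, bounded and convex subsets of Hilbert spaces, so a saddle point $(Y,t)$ exists~\cite[Chapter~VI, Proposition~2.1]{ET76}. By~\eqref{eq:lift}, $t=t(\mu)$, and $Y=y\circ X$ if $t>0$. Put $\lambda=\lambda_0t$, $g=\lambda(X-Y)$ and $v=\sigma^2-\|Y\|^2$.

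\medskip\noindent\textbf{Lower bound.}
Use $t$ as a competitor in~\eqref{eq:F} at $X'$ and apply~\eqref{eq:twosided}, which is trivial for $\lambda=0$. This gives
\[
F[X'_\#P]\ge F[X_\#P]+\langle g,X'-X\rangle-\tfrac12\|X'-X\|^2 .
\]

\medskip\noindent\textbf{Upper bound.}
For $c\ge0$ define
\[
\vartheta(c)=\lambda_0\max_{0\le u\le1}\Big\{\frac{uc}2+\frac{uv}{2(1+\lambda_0u)}-\int_0^u\omega\Big\},
\]
and let $\hat t(c)$ be the maximizer. Using $Y$ as a competitor gives $F[X'_\#P]\le\vartheta(\|X'-Y\|^2)$. By the saddle property, equality holds at $X'=X$, and $\hat t(\|X-Y\|^2)=t$.

The expression in braces is $\sigma^2$-strongly concave in $u$. Hence $\hat t$ is nondecreasing and $\frac1{2\sigma^2}$-Lipschitz, and $\vartheta'=\frac12\lambda_0\hat t$. Also $\hat t(c)=1$ for $c\ge2\omega(1)=4\sigma^2$. It follows that $f(r)=r\,\hat t(r^2)$ satisfies $f(0)=0$ and $0\le f'\le5$ almost everywhere. For unit vectors $e,e'$ and $r,r'\ge0$,
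\[
\|f(r)e-f(r')e'\|^2=(f(r)-f(r'))^2+2f(r)f(r')(1-\langle e,e'\rangle)\le25\|re-r'e'\|^2 .
\]
So the gradient $\lambda_0\hat t(\|Z\|^2)Z$ of $Z\mapsto\vartheta(\|Z\|^2)$ is Lipschitz with constant $5\lambda_0\le1$. At $Z=X-Y$ it equals $g$. Therefore
\[
F[X'_\#P]\le F[X_\#P]+\langle g,X'-X\rangle+\tfrac12\|X'-X\|^2 .
\]
As in Appendix~\ref{app:G}, the two bounds show that $F$ is $1$-smooth with the stated gradient.

\medskip\noindent\textbf{The estimates~\eqref{eq:t}.}
Let $\mu\ne\nu$, so that $t>0$. The optimality condition for $t=\hat t(b)$ is
\[
\frac b2+\frac v{2(1+\lambda)^2}\ge\omega(t),\qquad\text{with equality if }t<1 .
\]
This gives $b+v\ge2\omega(t)$ and $G_\lambda[\mu]\ge\lambda\omega(t)$. Consequently,
\[
F[\mu]\ge\lambda_0\int_0^t\big(\omega(t)-\omega(u)\big)\,du\ge\tfrac12\lambda_0\sigma^2t^2 .
\]
If $t<1$, equality gives $F[\mu]\le G_\lambda[\mu]\le(1+\lambda)\lambda\omega(t)\le\frac98\lambda_0t\,\omega(t)$.
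\end{proof}

\end{document}
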